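\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{p_{\rm sat}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}
\title{Discontinuous Congestion Collapse in Dense IoT Cellular Networks with Random-Walk Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatiotemporal models of the cellular Internet of Things (IoT) predict an abrupt passage from stable to unstable operation, but they do so by treating the queues as independent. This paper proves that the jump exists in the exact infinite network when the devices are mobile and sufficiently dense. Base stations and devices form Poisson point processes. The devices use channel inversion and a fixed access probability over a noisy Rayleigh channel with any path-loss exponent above two. They perform independent symmetric random walks with bounded steps, which may be arbitrarily slow. Let $\ps$ be the success probability when every queue is backlogged, and let the queues start empty. For every arrival probability $a\le\ps$, including $a=\ps$, the network is stable. Its mean delay exceeds the mean service time of an isolated device by at most $a^c$ slots, where $c>0$. For every $a>\ps$, all queues grow linearly. The mean delay therefore jumps from nearly its least possible value to infinity. The main step is a multiscale argument showing that uncongested regions invade congested ones even at the critical rate, where comparison with the saturated network gives no bound on the stationary queues.
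\end{abstract}

\begin{IEEEkeywords}
IoT, random access, interacting queues, stochastic geometry, first-order phase transition, renormalization.
\end{IEEEkeywords}

\section{Introduction}

The Internet of Things (IoT) asks the cellular uplink to carry sporadic packets from a very large number of devices. The devices contend for the channel, and this couples their queues: a backlogged device interferes with its neighbors, which then stay backlogged for longer. An operator needs to know how much traffic such a network supports, and also how it fails. If the delay rises as the limit is approached, as in an ordinary queue, then overload can be detected in time. Otherwise, delay measurements give no warning.

Gharbieh, ElSawy, Bader, and Alouini~\cite{GEBA} studied this uplink by combining stochastic geometry with queueing theory. Their success probability curves are discontinuous: the network passes at once from a state with many idle devices to a state with none. The prediction rests on replacing the coupled queues by independent copies of one queue, whose service probability is found by iteration. Bistability of averaged ALOHA models goes back to~\cite{CH}, and metastability of an uplink model is studied in~\cite{AAB}. However, an averaged model cannot decide whether an infinite network has a jump. Congested patches of every size appear somewhere in the plane, and they might fill it gradually as the load grows. The random geometry adds to the doubt, because frozen disorder removes first-order transitions from many planar equilibrium systems~\cite{AW}.

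Rigorous work has mostly concerned the location of the stability boundary. For finitely many queues, comparison with a saturated system is classical~\cite{TM,RE}, and operation above the saturation throughput can be a long transient~\cite{CM}. In static Poisson networks a positive fraction of the queues is always unstable~\cite{ZHQZ}. This heterogeneity disappears if all positions are redrawn in every slot~\cite{SH}, but so does the spatial memory. Ramesan and Baccelli~\cite{RB} treat finite mobility and obtain a speed-independent stability condition for a queue among moving interferers. Sankararaman, Baccelli, and Foss~\cite{SBF} solve an infinite lattice of interfering queues, whose mean queue length diverges at the boundary of their stability region. We know of no earlier proof that the transition is discontinuous in an infinite wireless network with finite mobility.

\subsection{Methodology, Contribution, and Organization}

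This paper keeps the Poisson geometry, power control, fading, and random code selection of~\cite{GEBA}. It lets each device perform a random walk, so that all devices share one long-run fate, and it makes no independence approximation.

The difficult case is $a=\ps$, where a congested region neither gains nor loses backlog on average. It can disappear only by losing ground at its edge. A device near that edge has usually spent a long time on the uncongested side. It was emptied there and has since collected only a sublinear backlog, which allows the uncongested region to advance. Congestion keeps reappearing at all scales, so the argument is organized as an induction on the scale. The hierarchy of sparse faults follows G\'acs's proof of Toom's theorem~\cite{Gacs}. Multiscale analysis of Poisson walks, and decoupling by a small increase of their density, come from~\cite{KS,PSSS,HHSST}. The contributions, for the model of Section~\ref{sec:model}, are as follows.
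\begin{itemize}
\item For small $a\le\ps$, including equality, the network is stable and its mean delay is nearly that of an isolated device (Theorem~\ref{th:low}).
\item For sufficiently dense devices, the busy probability, the success probability, and the mean delay all jump at $\ps$ (Theorem~\ref{th:jump}).
\end{itemize}
The second statement also needs instability above $\ps$. This is the infinite-network form of the classical saturation rule, and a proof is included to keep the paper self-contained.

Section~\ref{sec:model} gives the model and Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:perf} proves the theorems, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:concl} concludes.

\section{System Model and Assumptions}\label{sec:model}

\subsection{Spatial \& Physical Layer Parameters}

The base stations (BSs) form a Poisson point process (PPP) $\Psi$ of unit intensity in $\mathbb{R}^2$. The devices form an independent PPP of intensity $\alpha\ge1$, which is the mean number of devices per BS. Between slots, each device independently stays in place with probability $1-\mu$ and otherwise makes a jump with density $f$. Here $\mu\in(0,1]$, and $f$ is bounded, even, and compactly supported. The position of device $i$ at time $t\in\mathbb{Z}$ is $X_i(t)$. The disc with center $x$ and radius $r$ is $\DD(x,r)$.

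A device at $y$ is served by the nearest BS $z(y)$, at distance $r(y)$. The path-loss exponent is $\eta>2$, and full channel inversion makes the mean power received at $z(y)$ equal to $\rho$. The mean power received at a BS $z$ is then $\rho G(y,z)$, where
\[
G(y,z)=\bigl(r(y)/|y-z|\bigr)^\eta\le1 .
\]
The fading gains $g_{i,z}(t)$ are independent unit-mean exponentials. The signal-to-interference-plus-noise ratio (SINR) threshold is $\theta>0$, the noise power is $\sigma^2>0$, and $\nu=\theta\sigma^2/\rho$.

\subsection{MAC Layer Parameters}

In slot $t$, device $i$ draws an arrival $A_i(t)\sim{\rm Bernoulli}(a)$, an access coin $U_i(t)\sim{\rm Bernoulli}(q)$, and a uniform code $c_i(t)$ out of $n_Z$ orthogonal codes. These variables are independent. The access probability $q\in(0,1]$ is fixed, and $q=1$ is the baseline scheme of~\cite{GEBA}.

For a set $\mathcal B$ of devices and an extra noise level $\delta\ge0$, put $z=z(X_i(t))$ and
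\begin{equation}\label{eq:S}
S_i(t;\mathcal B,\delta)=U_i(t)\,\one\Bigl\{g_{i,z}(t)>\nu+\delta+\theta\!\!\sum_{\substack{j\in\mathcal B\setminus\{i\}\\ c_j(t)=c_i(t)}}\!\!U_j(t)\,g_{j,z}(t)\,G(X_j(t),z)\Bigr\}.
\end{equation}
Let $\mathcal B(t)=\{j:Q_j(t)>0\}$ be the set of busy devices. Then $S_i(t)=S_i(t;\mathcal B(t),0)$ indicates that device $i$ delivers a packet if it has one. The buffers are infinite and evolve as
\begin{equation}\label{eq:Q}
Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t),\qquad Q_i(0)=0 .
\end{equation}
Constants denoted by $c,C,a_0,\alpha_0$ depend only on $\eta,\theta,\nu,n_Z,q,\mu,f$.

\section{Outline of the Analytical Framework}\label{sec:frame}

\subsection{Queueing Analysis and Performance Metrics}

Since \eqref{eq:S} decreases in $\mathcal B$, all queues increase with the initial backlogs and with the set of devices. Symbols without a device index refer to the typical device, which is added at the origin at time $0$. The environment seen from it is stationary in time. Sums over devices are computed with the Mecke formula~\cite{LP}.

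Following Loynes~\cite{Loynes}, let $Q^{[k]}(t)$ and $S^{[k]}(t)$ refer to the network started empty at time $t-k$. As $k\to\infty$, we have $Q^{[k]}(t)\uparrow Q^\infty(t)$ and $S^{[k]}(t)\downarrow S^\infty(t)$. The limits are stationary and satisfy the recursion in \eqref{eq:Q}, and $Q(t)$ has the law of $Q^{[t]}(0)$. The network is \emph{stable} if $Q^\infty(0)<\infty$ almost surely. Its busy probability, success probability, and mean delay (by Little's law) are
\[
\varphi=\PP\{Q^\infty(0)>0\},\qquad p=\PP\{S^\infty(0)=1\mid Q^\infty(0)>0\},\qquad \mathcal D=\E Q^\infty(0)/a .
\]

\subsection{Stochastic Geometry Analysis}

Let $s=qe^{-\nu}$ be the success probability of an isolated device. Given the positions and a set $\mathcal B$, the mean of \eqref{eq:S} is
\begin{equation}\label{eq:prod}
se^{-\delta}\prod_{j\in\mathcal B\setminus\{i\}}\bigl(1-w(X_j(t),z)\bigr),\qquad w(y,z)=\frac{q}{n_Z}\,\frac{\theta G(y,z)}{1+\theta G(y,z)} .
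\end{equation}
When all devices are busy, the success probability is therefore
\begin{equation}\label{eq:psat}
\ps=s\,\E e^{-\alpha W},\qquad W=\int w(y,z(0))\,dy .
\end{equation}
It is positive, because $r(y)$ grows at most logarithmically and so $W<\infty$ almost surely.

\begin{lemma}\label{lem:psat}
$\ps\le2\exp(-c\alpha^{2/\eta})$.
\end{lemma}
\begin{IEEEproof}
Let $k=\lceil\alpha^{1/\eta}\rceil$, and let $N$ be the number of unit lattice squares in $[0,k]^2$ that contain no BS. Except with probability $e^{-\pi k^2}$ we have $|z(0)|\le k$. In that case $G(y,z(0))\ge(12k)^{-\eta}$ on the central quarter of each empty square, so $\alpha W\ge cN$. Since $N$ is binomial with parameters $k^2$ and $e^{-1}$, the claim follows.
\end{IEEEproof}

Three standard facts about the $k$-step displacement $Y_k$ are used.
\begin{itemize}
\item[(W1)] The law of $Y_k$ is an atom of mass $(1-\mu)^k$ at $0$ plus a density bounded by $C/k$. Also, $Y_k/\sqrt k$ converges in total variation to a nondegenerate Gaussian. Both follow from the local limit theorem~\cite[Thm.~19.1]{BR}.
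\item[(W2)] $\PP\{\max_{k\le m}|Y_k|>h\}\le4e^{-ch^2/m}$, by Azuma's inequality.
\item[(W3)] For a unit vector $v$ and $h\ge0$, $\PP\{\max_{k\le m}\langle Y_k,v\rangle<h\}\le C(1+h)/\sqrt m$, by reflection and the Berry--Esseen theorem.
\end{itemize}
The next lemma controls the temporal correlation of the interference along a given path.

\begin{lemma}\label{lem:conc}
For $u$ in an interval of $m$ slots, let $\kappa_u:\mathbb{R}^2\to[0,1]$ satisfy $\int\kappa_u\le M$. Consider a PPP of walking devices with intensity at most $\beta$. Let membership of a device in $\mathcal B(u)$ depend only on its own path and marks. Given the devices, let the $S(u)$ be independent Bernoulli variables with means $s'\prod_{j\in\mathcal B(u)}(1-\kappa_u(X_j(u)))$, where $s'\le1$. If $\beta,M\ge1$, $\beta M^2\le m^{0.05}$, and $m\ge C$, then
\[
\PP\Bigl\{\Bigl|\sum_u\bigl(S(u)-\E S(u)\bigr)\Bigr|>2m^{0.6}\Bigr\}\le\exp(-m^{0.09}).
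\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:conc}.\end{IEEEproof}

\subsection{The Causality Problem and the Multiscale Solution}\label{sec:scales}

Service depends on the busy set, and the busy set depends on past service. We break this loop with local events that depend only on the driving randomness and that control every possible evolution of the queues.

Here and in Section~\ref{sec:low}, assume $0<a\le\min\{a_0,\ps\}$ with $a_0$ sufficiently small. Set
\[
\gamma=\min\Bigl\{\frac{\eta-2}4,\frac1{10}\Bigr\},\quad \epsilon=\frac{\gamma^2}{11},\quad T_0=\lceil a^{-1/4}\rceil,\quad T_{n+1}=T_n\lfloor T_n^{\gamma+6\epsilon}\rfloor .
\]
At level $n$, write $T=T_n$ and $\Lambda=T^{1+\gamma}$, and define
\begin{align*}
L&=\sqrt T\log T,& K&=T^{1-6\epsilon},& \delta&=T^{-\gamma},& \psi&=T^{-\epsilon/3},\\
D&=\sqrt\Lambda\,T^{\epsilon},& \Delta&=\Lambda T^{\epsilon},& R&=\Lambda T^{3\epsilon},& \tau&=\Lambda T^{5\epsilon}.
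\end{align*}
A subscript shows the level when needed, and a prime on these quantities means level $n+1$. Direct computation gives
\begin{equation}\label{eq:scales}
\tfrac12\Lambda T^{6\epsilon}\le T'\le\Lambda T^{6\epsilon}\le T^{1.11},\qquad K'\le\Lambda,\qquad \delta'\tau\le2KT^{-6\epsilon\gamma},\qquad L^{2-\eta}\le\delta^2 .
\end{equation}
Put $s_0=s/2$ and $s_{n+1}=s_n(1-T_n^{-\epsilon})$, so that $s_n\ge s/3$ for all $n$.

The notation $\Ot(\cdot)$ hides powers of $\log T$. Lemma~\ref{lem:psat} and $a\le\ps$ give $\alpha=\Ot(1)$. A probability is \emph{negligible} if it is $O(T^{-k})$ for every $k$. All these estimates are uniform in $n$, $a$, and $\alpha$.

\subsubsection{Sites}
A level-$n$ \emph{site} is a pair $(x,t)\in L\mathbb{Z}^2\times T\mathbb{Z}$. Its \emph{layer} is $[t,t+T)$ and its \emph{block} is $[t-T,t+T]$. Its \emph{predecessors} are the five sites $(x',t-T)$ with $|x'-x|\le L$.

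\subsubsection{Clouds}
A \emph{cloud} for the site is a PPP of devices at time $t-T$, independent of $\Psi$, in which each device is labeled \emph{regular} or \emph{exempt}. The total intensity is everywhere at most $\alpha+\delta$, and the intensity of exempt devices is at most $\psi$. From then on the devices move and draw their variables as in Section~\ref{sec:model}. The \emph{members} are the devices that stay in $\DD(x,100L)$ throughout the block.

\subsubsection{Histories}
A \emph{history} consists of a subset of the members, together with integers $Q_i(u)\ge0$ and $S_i(u)\in\{0,1\}$ for these devices during the block, such that:
\begin{itemize}
\item[(P1)] if $n\ge1$, then $Q_i(u+1)\le(Q_i(u)-S_i(u))^++A_i(u)$;
\item[(P2)] $S_i(u)\ge S_i(u;\{j:Q_j(u)>0\},\delta)$ whenever $X_i(u)\in\DD(x,50L)$;
\item[(P3)] regular devices have $Q_i(u)\le K$ if $n\ge1$, and $Q_i(u)=0$ if $n=0$.
\end{itemize}
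Condition (P2) is evaluated using only the BSs in $\DD(x,200L)$. Arrivals play no role at level $0$.

\subsubsection{Healthy sites}
A site $(x,t)$ is \emph{healthy} in a history if:
\begin{itemize}
\item[(H1)] every device of the history with $X_i(t)\in\DD(x,L)$ has $\sum_{t\le u<t+T}S_i(u)\ge s_nT$;
\item[(H2)] if $n\ge1$, there is a square $O$ of side $2D_{n-1}$ such that every level-$(n-1)$ site $(y,u)$ with $y\in\DD(x,L)\setminus O$ and $t\le u<t+T$ is healthy.
\end{itemize}
Squares are axis-parallel. Health involves only devices that enter $\DD(x,2L)$ during the layer.

\subsubsection{Faulty sites}
A site is \emph{faulty} if in some history it is not healthy although one of its predecessors is. It is also declared faulty if $\DD(x,200L)$ contains no BS.

A faulty site stays faulty when devices are added or relabeled as exempt. Hence, given $\Psi$, the fault probability is largest for the homogeneous cloud with total intensity $\alpha+\delta$ and exempt intensity $\psi$. Call this value $P_n(x,\Psi)$. It depends only on $\Psi\cap\DD(x,200L)$, and its mean is denoted by $P_n$.

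\section{Performance Analysis}\label{sec:perf}

\subsection{Arrival Rates up to the Critical Rate}\label{sec:low}

We first bound $P_{n+1}$ in terms of $P_n$. Fix a level-$(n+1)$ site $(x,t)$, a cloud for it, and a predecessor $(x',t-T')$. Call a device \emph{tame} if, during the block of $(x,t)$, it spends at most $\log^3T$ slots in each unit lattice square and
\[
|X_i(u)-X_i(u')|\le\tfrac12\sqrt{\max\{|u-u'|,T\}}\,\log T\quad\text{for all }u,u'.
\]

\begin{lemma}\label{lem:good}
Outside an event of negligible probability, the following hold during the block of $(x,t)$.
\begin{itemize}
\item[(G1)] $r(y)\le\log T$ on $\DD(x,300L')$.
\item[(G2)] Every member is tame.
\item[(G3)] For every slot $u$ and every BS $z\in\DD(x,300L')$, the sum of $\theta g_{j,z}(u)G(X_j(u),z)$ over the members farther than $L$ from $z$ is at most $\delta/2$.
\item[(G4)] Let $\mathcal M$ be the set of members. For every $i\in\mathcal M$, the sum of $A_i(u)-S_i(u;\mathcal M,\delta')$ over any interval of at most $2\tau$ slots is at most $K/2$. Any $T$ consecutive slots bring device $i$ at most $sT/10$ arrivals.
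\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:good}.\end{IEEEproof}

\begin{remark}
Property (G4) is the only place where the exact inequality $a\le\ps$ is needed. For $a>\ps$ it fails at high levels.
\end{remark}

The uncongested region will be the growing disc $\mathcal G(u)=\DD(x',\varrho(u))$. Its radius is $L'$ up to time $t-T'/2$, increases at speed $10L'/T'$ until time $t$, and equals $6L'$ afterwards. A level-$n$ site $(y,u)$ is a \emph{working site} if
\[
t-\tfrac34T'\le u<t+T'\qquad\text{and}\qquad|y-x'|\le\varrho(u)+60D .
\]
There are $\Ot((T'/T)^2)\le T^{1/4}$ working sites.

A device is \emph{flushed} for time $u$ if it lies in $\DD(x',\varrho(u')-L)$ at $R/T$ or more of the times $u'\in T\mathbb{Z}\cap[u-T-\tau,u-2T]$. At a working site $(y,u)$, label a device regular if it is regular at level $n+1$ and flushed for $u$. When $n=0$, require also that it has no arrival in $[u-T-\tau,u+T]$. All other devices are exempt.

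\begin{lemma}\label{lem:flush}
For every working site $(y,u)$, the devices in $\DD(y,100L)$ at time $u-T$, with these labels, form a level-$n$ cloud. Its total intensity is at most $\alpha+\delta/2$ and its exempt intensity is at most $\psi/2$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:flush}.\end{IEEEproof}

Call a working site \emph{broken} if it is faulty when only the tame members of $(x,t)$ are kept. By Lemma~\ref{lem:flush}, this has probability at most $P_n$.

\begin{lemma}\label{lem:dec}
Two working sites $(y_1,u_1)$ and $(y_2,u_2)$ with $|y_1-y_2|\ge D$ are both broken with probability at most $P_n^2$ plus a negligible term.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:dec}.\end{IEEEproof}

The next lemma is deterministic. It shows that the uncongested region advances around one cluster of broken sites.

\begin{lemma}\label{lem:heal}
Assume (G1)--(G4). Let $O_2$ be either empty or a square of side $2D$, and suppose that $y\in O_2$ for every broken site $(y,u)$. Consider a history of $(x,t)$ in which $(x',t-T')$ is healthy.
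\begin{itemize}
\item[(a)] Its restriction to the members of any working site $(y,u)$ is a level-$n$ history. Each device of this restriction that is flushed and regular at level $n+1$ has an empty queue at some time in $[u-T-\tau,u-T]$.
\item[(b)] Every level-$n$ site $(y,u)$ with $t-T'/2<u<t+T'$ and $y\in\mathcal G(u)\setminus O_2$ is healthy.
\item[(c)] The site $(x,t)$ is healthy.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $O_1$ be the square that (H2) provides for the predecessor. Let $I(u)$ be the statement that every level-$n$ site $(y,u')$ with $t-T'\le u'\le u$ and $y\in\mathcal G(u')\setminus(O_1\cup O_2)$ is healthy. It holds for $u\le t-T'/2$. We show that $I(u-T)$ implies (a) up to time $u$ and (b) at time $u$. This gives $I(u)$ and closes the induction.

\emph{Part (a).} By tameness, the devices concerned stay within $9L'$ of $x$, so (P2) at level $n+1$ applies to them throughout. Condition (P1) is inherited. A device of the history that is not a member of $(y,u)$ stays at distance at least $99L$ from $y$ during the level-$n$ block. By (G3), such devices add at most $\delta/2$ to the right side of the inequality in \eqref{eq:S} at any BS serving $\DD(y,50L)$. By (G1), ignoring distant BSs changes nothing. Since $\delta'\le\delta/2$, (P2) follows.

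Now take a device that is flushed and regular at level $n+1$. At $R/T$ or more times $u'$ in $[u-T-\tau,u-2T]$, its nearest site lies in $\mathcal G(u')$. If that site is in $O_1\cup O_2$, the device spends the whole layer in one of two fixed squares of side $4D$. By tameness this happens in at most $\Ot(D^2)/T\le R/(2T)$ layers. There remain $k\ge R/(2T)$ layers to which (H1) applies. In each of them,
\[
\sum(A_i-S_i)\le sT/10-sT/3\le-sT/5 .
\]
The rest of the window $[u-T-\tau,u-T)$ consists of at most $k+1$ intervals, and by (G4) each contributes at most $K/2$. The sum over the window is thus at most
\[
K/2-k\,(sT/5-K/2)\le-sR/20<-K' .
\]
The queue starts the window with at most $K'$ packets, so by (P1) it cannot stay positive throughout. Applying (P1) and (G4) from the most recent empty time gives $Q_i\le1+K/2\le K$ during the block of $(y,u)$. If there are no arrivals in $[u-T-\tau,u+T]$, then $Q_i=0$ during that block. This proves (P3).

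\emph{Part (b).} Let $y\in\mathcal G(u)\setminus O_2$ and $k=\lceil50D/L\rceil$. We have $kT\le T'/4$, and in $kT$ slots the radius $\varrho$ grows by at most $D$. Hence $\mathcal G(u-kT)$ contains a disc of radius $10D$ centered within $11D$ of $y$. This disc contains a lattice point $y_0\notin O_1\cup O_2$, and $(y_0,u-kT)$ is healthy.

Join $y_0$ to $y$ by a lattice path of $k$ steps, pauses allowed, that goes around $O_2$. Traverse it at one step per layer. Every site visited is a working site that is not broken, and by (a) it carries a level-$n$ history. By tameness, the restriction keeps every device that affects the health of the site or its predecessors. Health therefore passes along the path to $(y,u)$.

\emph{Part (c).} Part (b) gives (H2). A device within $L'$ of $x$ at time $t$ stays within $3L'$ of $x'$. Its nearest level-$n$ site is healthy in all but $\Ot(D^2)/T$ of the layers in $[t,t+T')$. Its total service is thus at least $s_n(T'-\Ot(D^2))\ge s_{n+1}T'$, which is (H1).
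\end{IEEEproof}

\begin{lemma}\label{lem:fault}
$P_n\le T_n^{-20}$ for all $n\ge0$.
\end{lemma}
\begin{IEEEproof}
At level $0$, only exempt devices can be busy. Outside a negligible event, $r(y)\le\log T$ on $\DD(x,300L)$, and every device that starts the layer in $\DD(x,L)$ stays in $\DD(x,50L)$. Fix such a $\Psi$ and such a path $X$. Apply Lemma~\ref{lem:conc} to the exempt devices, with $\kappa_u(y)=w(y,z(X(u)))$ on $\DD(x,100L)$ and zero elsewhere. Here $M=\Ot(1)$, and each slot has mean at least $s\exp(-\delta-\psi M)\ge0.9s$. The Mecke formula then shows that $P_0$ is negligible.

For the inductive step, suppose that no two broken sites are at distance $D$ or more. Then they all lie in one square of side $2D$, and Lemma~\ref{lem:heal}(c) applies. Summing over the five predecessors and the pairs of working sites, Lemmas~\ref{lem:good} and~\ref{lem:dec} give
\[
P_{n+1}\le5T^{1/2}P_n^2+\text{negligible}\le T^{-23}\le T_{n+1}^{-20}.
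\]
\end{IEEEproof}

\begin{theorem}\label{th:low}
In the model of Section~\ref{sec:model} there is $a_0>0$ with the following property. If $0<a\le\min\{a_0,\ps\}$, then the network is stable and
\[
\frac1s\le\mathcal D\le\frac1s+a^{\gamma/5},\qquad\gamma=\min\Bigl\{\frac{\eta-2}4,\frac1{10}\Bigr\}.
\]
\end{theorem}
\begin{IEEEproof}
The typical queue dominates an isolated queue, which is busy with probability $a/s$. This gives the lower bound. For the upper bound, fix $t\ge1$ and let $\mathcal Z$ be the set of devices in $[0,1]^2$ at time $t$. Then $\alpha\,\E Q(t)=\E\sum_{i\in\mathcal Z}Q_i(t)$.

\emph{Step 1: The top level.} Choose $N\ge1$ with $K_N\ge t$. The actual devices, all labeled regular, form a cloud for the level-$N$ site $(0,0)$. Run the network on its members only, suppress the arrivals from time $t$ on, and set $Q_i=0$ and $S_i=1$ at negative times. Under (G1) this is a level-$N$ history, and the predecessor $(0,-T_N)$ is healthy.

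By (W2), each device is a member for all large $N$. Almost surely, every failure in \eqref{eq:S} is already caused by finitely many interferers. Induction on time shows that the queue of each device at time $t$ equals its true value for all large $N$. By Fatou's lemma, it suffices to bound the finite network uniformly in $N$.

\emph{Step 2: Descent.} Put $u_n=T_n\lfloor t/T_n\rfloor$. Starting at level $N$, apply the labeling of Lemma~\ref{lem:flush} with $x=x'=0$ to obtain a cloud for each level-$n$ site $(0,u_n)$. For $n<N$, let $E_n$ be the event that, for the level-$(n+1)$ site $(0,u_{n+1})$, properties (G1)--(G4) hold, no working site is broken, and all devices of $\mathcal Z$ are tame. Lemmas~\ref{lem:good} and~\ref{lem:fault}, and the tameness estimate in Appendix~\ref{app:good}, give $\PP(E_n^c)\le T_n^{-19}$. Let $F_n=E_n\cap\dots\cap E_{N-1}$, with $F_N$ the sure event.

On $F_n$, repeated use of Lemma~\ref{lem:heal}(a) and (b) yields a level-$n$ history of $(0,u_n)$ in which $(0,u_n-T_n)$ is healthy. It contains $\mathcal Z$. At each step of the descent, the retained devices are tame and lie deep inside the disc $\mathcal G$, so they are flushed. Hence they are all regular when $n\ge1$, and $Q_i(t)\le K_n$ for $i\in\mathcal Z$. By the Cauchy--Schwarz inequality,
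\begin{equation}\label{eq:bad}
\E\Bigl[\one_{F_0^c}\sum_{i\in\mathcal Z}Q_i(t)\Bigr]\le\sum_{n=0}^{N-1}K_{n+1}\,\E\bigl[|\mathcal Z|\one_{E_n^c}\bigr]\le2\alpha\sum_{n\ge0}T_n^{1.1-9.5}\le\alpha a^2 .
\end{equation}

\emph{Step 3: Level zero.} Let $J=[u_0-T_0-\tau_0,u_0+T_0]$ and $N_i=\sum_{u\in J}A_i(u)$. On $F_0$, Lemma~\ref{lem:heal}(a) gives $Q_i\le N_i$ during the level-$0$ block for every device of the level-$0$ history.

Take $i\in\mathcal Z$, and let $V_i$ be the number of other devices $j$ in $\DD(0,100L_0)$ at time $t$ with $N_j\ge1$. If $V_i=0$, then (P2) gives $S_i(u)\ge S_i(u;\emptyset,\delta_0)$ for $t-T_0\le u<t$. Therefore, on $F_0$,
\[
Q_i(t)\le N_i(N_i-1)+N_iV_i+\sum_{1\le k\le2\tau_0}A_i(t-k)\prod_{j=1}^{\min\{k-1,T_0\}}\bigl(1-S_i(t-j;\emptyset,\delta_0)\bigr).
\]
The last term covers a single packet that is still waiting. For a device added by the Mecke formula, the first two terms have mean $\Ot(a^2\tau_0^2T_0)\le a\delta_0$. The last has mean at most $ae^{\delta_0}/s+2a\tau_0(1-s/2)^{T_0}$. Together with \eqref{eq:bad}, this gives $\E Q(t)\le a(1/s+C\delta_0)$. Since $\delta_0\le a^{\gamma/4}$, letting $t\to\infty$ completes the proof.
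\end{IEEEproof}

\subsection{Arrival Rates Above the Critical Rate}

Above $\ps$, the recurrence of the walks works in the opposite direction. Devices near the edge of a large congested region have usually collected backlog inside it, and they carry that backlog outward.

\begin{lemma}\label{lem:collapse}
If $a>\ps$, then almost surely $Q_i(t)/t\to a-\ps$ for every device. Moreover, $Q^\infty(0)=\infty$ almost surely and $p=\ps$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:collapse}.\end{IEEEproof}

\begin{theorem}\label{th:jump}
In the model of Section~\ref{sec:model} there is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, the network is stable if and only if $a\le\ps$. The transition is discontinuous:
\begin{align*}
&\varphi\le2a/s\le\tfrac12,&& p\ge s-a^{\gamma/5}\ge s/2,&& \mathcal D\le1/s+a^{\gamma/5} &&\text{if }0<a\le\ps,\\
&\varphi=1,&& p=\ps\le s/4,&& \mathcal D=\infty &&\text{if }a>\ps .
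\end{align*}
As $\alpha\to\infty$, the jump of $\varphi$ tends to $1$ and the jump of $p$ tends to $s$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:psat}, $\ps\to0$ as $\alpha\to\infty$. For large $\alpha$, Theorem~\ref{th:low} therefore covers all $a\le\ps$. In that range $\varphi\le a\mathcal D$. Taking means in the stationary recursion gives $\varphi p=a$, so $p\ge1/\mathcal D\ge s-a^{\gamma/5}$. The second line is Lemma~\ref{lem:collapse}.
\end{IEEEproof}

\section{Discussion \& Design Insights}\label{sec:disc}

If the queues are treated as independent, the busy probability solves $\varphi\,s\,\E e^{-\varphi\alpha W}=a$. Taking $\varphi=1/\alpha$ shows that this equation has a root for every $a\le c/\alpha$. By Lemma~\ref{lem:psat}, that range extends far beyond $\ps$ in a dense network. Theorem~\ref{th:jump} thus confirms, for dense mobile networks, a discontinuity of the kind reported in~\cite{GEBA}. It also shows that the jump does not occur where the small root disappears. It occurs at the exact counterpart of the sufficient stability condition in~\cite[Lemma~2]{GEBA}.

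For such networks, the stationary delay is a poor measure of the remaining margin. At the last stable arrival rate almost every queue is empty, and packets are served almost as if there were no interference. Admission rules should be based on \eqref{eq:psat}.

The scope of the result is limited in three ways. The constant $\alpha_0$ produced by the proof is very large, so nothing is claimed for a particular numerical deployment. The time until collapse above $\ps$ is not estimated, and it may be extremely long. Finally, static devices are not covered, nor are power ramping and failure-triggered backoff, for which the monotone coupling used here is unavailable.

\section{Conclusions}\label{sec:concl}

This paper proves that congestion collapse is a first-order transition in a Poisson cellular uplink with channel inversion, a fixed access probability, and sufficiently dense random-walk devices. The proof keeps all spatial and temporal correlations. The network is stable at the critical arrival rate, with nearly minimal mean delay, and every queue diverges at any larger rate. It remains open to find the smallest density at which the jump appears, and to decide whether a jump exists for static devices.

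\appendices

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

For a path $X$, put $N(X)=\sum_u\kappa_u(X(u))$. By (W1),
\[
\sum_{v\ge u}\E[\kappa_v(X(v))\mid X(u)]\le b:=CM\log(2m).
\]
Ordering the $k$ time indices in $N^k$ and using the Markov property gives
\begin{equation}\label{eq:occ}
\E_yN^k\le k!\,b^k\quad\text{for every starting point }y,\qquad \int\E_yN^k\,dy\le k!\,mMb^{k-1}.
\end{equation}

Let $F$ be the sum of the conditional means of the $S(u)$. Adding a device with path $X$ changes $F$ by an amount $\nabla_XF$ with $|\nabla_XF|\le N(X)$. Wu's inequality~\cite{Wu} states that a bounded functional $F$ of a PPP with intensity measure $\mathfrak m$ satisfies
\[
{\rm Ent}(e^{\lambda F})\le\E\Bigl[e^{\lambda F}\int\chi(\lambda\nabla_XF)\,\mathfrak m(dX)\Bigr],\qquad\chi(h)=he^h-e^h+1=\sum_{k\ge2}\frac{(k-1)h^k}{k!},
\]
where ${\rm Ent}(Z)=\E[Z\log Z]-\E Z\log\E Z$. By \eqref{eq:occ}, the integral is at most $4\beta mMb\lambda^2$ when $|\lambda|b\le1/2$.

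The derivative of $\lambda^{-1}\log\E e^{\lambda F}$ equals ${\rm Ent}(e^{\lambda F})/(\lambda^2\E e^{\lambda F})$. Integrating it gives $\log\E e^{\lambda(F-\E F)}\le4\beta mMb\lambda^2$. With $\lambda=\pm m^{-1/2}$,
\[
\PP\{|F-\E F|>m^{0.6}\}\le2\exp(-m^{0.1}+4\beta Mb).
\]
Hoeffding's inequality gives $\PP\{|\sum_uS(u)-F|>m^{0.6}\}\le2\exp(-2m^{0.2})$. The two bounds prove the lemma.

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

\emph{(G1).} Tile the plane with squares of side $(\log T)/2$. Let $\Omega$ be the event that each tile meeting $\DD(x,301L')$ contains a BS. It implies (G1), and its complement is negligible.

\emph{(G2).} The displacement bound follows from (W2). By \eqref{eq:occ} with $M=1$, the time that a walk spends in a given unit square has an exponential tail on the scale $C\log T$. The number of time pairs, the number of reachable squares, and the expected number of members are polynomial in $T$. A union bound finishes the proof.

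\emph{(G3).} Let $\mathcal U=\DD(x,100L')$, and fix $\Psi\in\Omega$, $z$, and $u$. The sum is at most $\Sigma=\sum_jv_jg_{j,z}(u)$, taken over all devices in $\mathcal U\setminus\DD(z,L)$, where $v_j=\theta G(X_j(u),z)\le\theta T^{-\eta/2}\le1/(2T)$. We have $\E\Sigma=\Ot(L^{2-\eta})\le\delta/8$. The Laplace functional of the PPP gives $\E e^{T\Sigma}\le e^{2T\E\Sigma}$, so $\PP\{\Sigma>\delta/2\}\le e^{-T\delta/4}$. Now sum over $z$ and $u$.

\emph{(G4).} The bound on arrivals follows from Hoeffding's inequality, as $a\le s/20$. The other bound is trivial for intervals of at most $K/2$ slots. By the Mecke formula, it suffices to fix a tame member path $X$ and an interval of $m\in[K/2,2\tau]$ slots, and to show that the failure probability is negligible. Put
\[
\kappa_u(y)=w(y,z(X(u)))\one\{y\in\mathcal U\},\qquad H=\sum_us\exp\Bigl(-\alpha\int\kappa_u\Bigr).
\]
On $\Omega$ we have $\int\kappa_u=\Ot(1)$. Letting every device in $\mathcal U$ interfere can only reduce the service. Given $\Psi\in\Omega$, Lemma~\ref{lem:conc} therefore shows that, outside a negligible event,
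\begin{equation}\label{eq:H}
\sum_uS_i(u;\mathcal M,\delta')\ge H-\Ot(\delta'm)-2m^{0.6}.
\end{equation}

It remains to average over the BSs. By stationarity and \eqref{eq:psat}, $\E[H\mid\Omega]\ge m\ps-1$. Given $\Omega$, the tiles are independent. Changing the BSs in tile $k$ while preserving $\Omega$ alters $r(y)$ and $z(y)$ only within distance $\log T$ of that tile. If $d_{uk}$ is the distance from $X(u)$ to the tile, then $H$ changes by at most
\[
h_k=\Ot(1)\sum_u(1+d_{uk})^{-\eta}.
\]
Since $\eta>2$, we have $\sum_kh_k=\Ot(m)$, and tameness gives $\max_kh_k=\Ot(1)$. McDiarmid's inequality~\cite{McD} bounds the probability of a deviation $m^{0.6}$ by $2\exp(-2m^{1.2}/\sum_kh_k^2)$, which is negligible.

Also $\sum_uA_i(u)\le am+m^{0.6}$ outside a negligible event. Combining these bounds with \eqref{eq:H} and \eqref{eq:scales},
\[
\sum_u\bigl(A_i(u)-S_i(u;\mathcal M,\delta')\bigr)\le(a-\ps)m+\Ot(\delta'\tau)+4(2\tau)^{0.6}+1\le K/2 .
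\]

\section{Proof of Lemma~\ref{lem:flush}}\label{app:flush}

The label of a device depends on its old label and its own path up to time $u-T$. For $n=0$ it also depends on its arrivals, which play no role at that level. The labeled devices thus form a PPP whose later motion is free. The total intensity is at most $\alpha+\delta'\le\alpha+\delta/2$.

The law of the paths is dominated by that of a stationary PPP of intensity $\alpha+\delta'$, which is reversible. So the intensity of unflushed devices at $y_1\in\DD(y,100L)$ is at most $\alpha+\delta'$ times the probability that a walk $y_1+Y_k$, run backward from time $u-T$, is not flushed.

Put $\varrho_0=\varrho(u-T-\tau)-L\ge L'/2$. The walk is flushed if it spends $2R$ consecutive steps among its first $\tau$ in $\DD(x',\varrho_0)$. By the definition of a working site,
\[
|y_1-x'|-\varrho_0\le60D+101L+20L'\tau/T'=\Ot(\sqrt\Lambda\,T^{2\epsilon}).
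\]
By (W2), we may assume $|Y_k|\le\sqrt\tau\log T$ for $k\le\tau$. This settles the case $|y_1-x'|\le L'/4$. Otherwise, let $v$ be the unit vector from $y_1$ toward $x'$. Then
\[
|y_1+Y_k-x'|\le|y_1-x'|-\langle Y_k,v\rangle+2|Y_k|^2/L',
\]
and the last term is also $\Ot(\sqrt\Lambda\,T^{2\epsilon})$. Hence the walk is in $\DD(x',\varrho_0)$ whenever $\langle Y_k,v\rangle\ge h$, for some $h=\Ot(\sqrt\Lambda\,T^{2\epsilon})$.

By (W3), $\langle Y_k,v\rangle$ reaches $h+\sqrt R\log T$ within $\tau/2$ steps except with probability $\Ot(T^{-\epsilon/2})$. By (W2), it then stays above $h$ for $2R$ steps outside a negligible event. The exempt intensity is therefore at most
\[
\psi'+\Ot(T^{-\epsilon/2})+\one\{n=0\}\,\Ot(a\tau)\le\psi/2 .
\]

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Condition on $\Psi$ and assume $u_1\le u_2$. We bound the conditional probability by $P_n(y_1,\Psi)P_n(y_2,\Psi)$ plus a negligible term. The two factors depend on disjoint parts of $\Psi$, so averaging proves the lemma.

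Suppose that $u_2-u_1\le\Delta$. During the two blocks and the time between them, a tame device moves by $\Ot(\sqrt\Delta)<D-200L$. It cannot be a member of both sites. The two events then depend on disjoint parts of a PPP of marked paths, and they are independent.

Suppose that $u_2-u_1>\Delta$. Bound each event by the corresponding fault in the full cloud of Lemma~\ref{lem:flush}. Condition on the members of $(y_1,u_1)$ and all their data up to time $u_1+T$. This determines the first fault. Outside a negligible event, there are $\Ot(T)$ such members.

At time $u_2-T$ their positions are independent. By (W1), each has density at most $C/\Delta$ on $\DD(y_2,100L)$, and its atom lies outside this disc. A single point with a density of total mass at most $1/2$ can be coupled as a subset of a PPP with twice that density. These members are therefore dominated, in the disc, by a PPP of intensity $\Ot(T/\Delta)\le\delta/2\le\psi/2$. Label all its points exempt.

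The remaining devices form an independent PPP that obeys the bounds of Lemma~\ref{lem:flush}, and all devices move freely after time $u_2-T$. The union is a level-$n$ cloud. The second fault thus has conditional probability at most $P_n(y_2,\Psi)$.

\section{Proof of Lemma~\ref{lem:collapse}}\label{app:collapse}

For $\ell<\infty$ and $\xi\in(0,1)$, define
\[
\hat p(x)=s\exp\Bigl(-(1-\xi)\alpha\int_{\DD(x,\ell)}w(y,z(x))\,dy\Bigr),\qquad\bar p=\E\hat p(0).
\]
As $\ell\to\infty$ and $\xi\to0$, $\bar p$ decreases to $\ps$. Choose $\ell$ and $\xi$ so that $\zeta=a-\bar p>0$. Constants in this appendix may depend on all these parameters.

By the ergodic theorem, for almost every $\Psi$ the functions $x\mapsto\hat p(kx)$ converge to $\bar p$ as $k\to\infty$ when tested against integrable functions. Fix such a $\Psi$ in Steps 1--3. By (W1), $\E\hat p(y+Y_k)\to\bar p$ uniformly for $|y|\le C\sqrt k$, for each $C$. By the Markov property, two terms whose indices differ by a fixed fraction of $m$ are asymptotically uncorrelated. Thus
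\begin{equation}\label{eq:lln}
\sup_{|y|\le C\sqrt m}\E\Bigl|\frac1m\sum_{k=1}^m\hat p(y+Y_k)-\bar p\Bigr|\longrightarrow0 .
\end{equation}

\emph{Step 1: Loaded devices.} Let $\tilde p(x,u)=\hat p(x)$ if $|x|\le\sqrt u$, and $\tilde p(x,u)=1$ otherwise. For a constant $\kappa\in(0,1/4]$, call device $i$ \emph{loaded} at time $t$ if
\begin{equation}\label{eq:load}
\sum_{u=t-m}^{t-1}\bigl(A_i(u)-\tilde p(X_i(u),u)\bigr)\ge\zeta m/2\quad\text{for some integer }m\in[\kappa t,t/2].
\end{equation}
We claim that, for a suitable $\kappa$ and all large $t$, a device at any given point of $\DD(0,\sqrt t+\ell)$ at time $t$ is loaded with probability at least $1-\xi$.

Let $B$ be the Brownian limit of the walk, and let $|y|\le1$. Let $\Gamma_j$ be the event that the set of $v\le2^{-j}$ with $|y+B(v)|\ge\sqrt{1-v}$ has measure less than $2^{-j}\zeta/4$. Brownian scaling and the arcsine law give $\liminf_j\PP(\Gamma_j)>0$. By Blumenthal's zero--one law, infinitely many $\Gamma_j$ occur almost surely.

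Each $\Gamma_j$ is an open condition on $(y,B)$. By compactness, there is $J$ with $\PP(\Gamma_1\cup\dots\cup\Gamma_J)>1-\xi/2$ for all $|y|\le1$. Apply Donsker's theorem to the backward walk. With probability at least $1-2\xi/3$, one of the windows of length $m=\lfloor2^{-j}t\rfloor$, $1\le j\le J$, has at most $\zeta m/4$ slots with $|X_i(u)|>\sqrt u$. By \eqref{eq:lln}, with probability tending to one, the averages of $A_i$ and $\hat p(X_i)$ over all $J$ windows are within $\zeta/8$ of $a$ and $\bar p$. This proves the claim with $\kappa=2^{-J-1}$.

\emph{Step 2: Growth from a seed.} Fix a large $t_0$. For $t_0\le t<2t_0$, let $\mathcal C(t)$ be the set of devices in $\DD(0,\sqrt t+\ell)$. For $t\ge2t_0$, let it be the set of loaded devices. Each $\mathcal C(t)$ is a PPP with intensity at least $(1-\xi)\alpha$ on that disc.

Let $\hat S_i(u)$ be \eqref{eq:S} with no extra noise, and with interference only from the devices of $\mathcal C(u)$ within distance $\ell$ of $X_i(u)$. Given the path of $i$, its mean is at most $\tilde p(X_i(u),u)$. Let $\mathcal V$ be the event that
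\begin{equation}\label{eq:V}
\sum_{u=t-m}^{t-1}\bigl(\hat S_i(u)-\tilde p(X_i(u),u)\bigr)\le\zeta m/4
\end{equation}
for all devices, all $t\ge2t_0$, and all $m\in[\kappa t,t/2]$. Only devices that visit $\DD(0,\sqrt t)$ in the window can violate \eqref{eq:V}, and their expected number is $O(t^2)$. Lemma~\ref{lem:conc} and the Mecke formula give $\PP(\mathcal V)\to1$ as $t_0\to\infty$.

Finitely many devices belong to $\mathcal C(t)$ for some $t<2t_0$. The \emph{seed} is the event that each of them has an arrival, and a serving gain below $\nu$, in every slot of $[0,t_0)$. It has positive probability given all paths and all variables from time $t_0$ on, which determine $\mathcal V$. On the seed, $\mathcal C(t)\subset\mathcal B(t)$ for $t_0\le t<2t_0$.

If $\mathcal V$ also holds, the inclusion extends to all $t\ge t_0$ by induction. Indeed, the inclusion at earlier times gives $S_i\le\hat S_i$, and then \eqref{eq:load} and \eqref{eq:V} give $Q_i(t)\ge\zeta\kappa t/4$ for every loaded device.

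A walk from a fixed point stays in $\DD(0,\sqrt{t/2})$ up to time $t$ with probability bounded below for large $t$. By \eqref{eq:lln}, it is then loaded infinitely often with positive probability. By the Hewitt--Savage law, this probability is one. Hence the seed and $\mathcal V$ almost surely imply
\[
\mathcal E=\bigl\{\limsup\nolimits_tQ_i(t)/t>0\text{ for every }i\bigr\}.
\]

\emph{Step 3: Probability one.} Let $\omega_t$ be the configuration of positions at time $t$, and let $h(\omega_0)=\PP(\mathcal E\mid\omega_0)$. Step 2 gives $\PP\{h(\omega_0)>0\}\ge\PP(\mathcal V)$ for every large $t_0$, so $h(\omega_0)>0$ almost surely. All $\omega_t$ have the same law, and therefore $\limsup_th(\omega_t)>0$ almost surely. By monotonicity and the Markov property, the conditional probability of $\mathcal E$ given the past at time $t$ is at least $h(\omega_t)$. L\'evy's zero--one law yields $\PP(\mathcal E)=1$.

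\emph{Step 4: The growth rate.} Let $\bar S^{[k]}$ and $\bar S^\infty$ be the Birkhoff averages of the stationary sequences $S^{[k]}$ and $S^\infty$. Then $\bar S^{[k]}\downarrow\bar S^\infty$, and $S^\infty(t)\le S(t)\le S^{[k]}(t)$ for $t\ge k$. So the time average of $S(t)$ tends to $\bar S^\infty$, and $Q(t)/t\to(a-\bar S^\infty)^+$.

Step 3 forces $\bar S^\infty<a$. Consequently $Q^\infty(0)\ge\sum_{u=-m}^{-1}(A(u)-S^\infty(u))\to\infty$. All devices are thus busy in the Loynes limit, and $S^\infty$ is the saturated success indicator, whose mean is $\ps$. Lemma~\ref{lem:conc} and \eqref{eq:lln} give $\bar S^\infty\le\bar p$ for every $\ell$ and $\xi$. Hence $\bar S^\infty\le\ps$, and comparing means shows that $\bar S^\infty=\ps$ almost surely.

\end{document}
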